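# Bayesian Learning in Repeated Games with a One-Sided Grain of Truth

Claude

*Autonomous unpublished manuscript*

**Abstract**

Bayesian players approach Nash equilibrium if each one's belief contains a grain of truth about the other. I ask when one such grain is enough. Can a rational player hold a belief that learns to predict *every* opponent who optimizes exactly and learns to predict her, whatever his prior? I answer this for two-player discounted repeated games with a nondegenerate stage game. Apart from a boundary region that narrows as she becomes patient, she can do so if and only if two explicit payoffs both exceed her minmax payoff. One belief, independent of the opponent's payoffs and discount factor, serves in all of these positive cases. If she need only be ε-optimal, one of the two conditions disappears. Consequently, in every game that is nondegenerate for both players, and at any high enough common discount factor, one of the players has a belief and an ε-optimal finite automaton that lead to approximate equilibrium against all such opponents. *Journal of Economic Literature* Classification: C72; C73; D83.

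Key Words: Repeated games; Bayesian learning; grain of truth; optimizing learnability; prediction.

## 1 Introduction

Kalai and Lehrer (1993) show that Bayesian players approach Nash equilibrium when actual play is absolutely continuous with respect to each player's belief. This hypothesis is circular: each belief must anticipate a strategy that is itself a best response to the other belief. Nachbar (1997, 2005) shows that, in most games, the circle cannot be closed by giving both players beliefs that learn a rich set of strategies, because best responses then fall outside that set. Foster and Young (2001) find a related obstruction near matching pennies.

Norman (2022) responds that a belief need only learn *optimizing* play. Nachbar's argument uses an "evil twin" who may harm himself, whereas the relevant threat is a rational "evil genius". However, Norman's optimizing learnability concerns a single pair of beliefs, and equilibrium beliefs satisfy it. It therefore does not tell us how much coordination learning requires. Other positive results also arrange both beliefs. Sandroni (2000) and Noguchi (2015) supply suitable priors for both players. Leike, Taylor and Fallenstein (2016) and Wyeth et al. (2025) draw both priors from a class built on a common reflective oracle. Kang (2026) assumes a grain of truth on both sides.

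In this paper I construct one belief and quantify over the other. Call player 1's belief and strategy *robust* if she learns to predict every opponent who optimizes exactly and learns to predict her. It is enough that his prior give positive weight to her strategy; otherwise it is arbitrary. Her own grain of truth becomes a conclusion.

Two payoffs govern robustness. The first, $\Psi_1$, is the most she can be sure of receiving in a period in which he plays a pure stage best response. The second, $\Omega_1$, is the most she can earn while keeping his cumulative payoff at or below his minmax level. For nondegenerate stage games, the results are as follows.

- If either payoff falls short of her minmax payoff (the second by a small margin), every belief of hers has an evil genius (Theorem 1).
- If both exceed it (the second by a small margin) and she is patient, a robust belief exists. It can be chosen without knowing his payoffs or discount factor, and can also learn any prescribed countable set of pure strategies (Theorem 2).
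- If she need only be ε-optimal, the condition on $\Psi_1$ can be dropped. At a high common discount factor, one grain of truth then suffices in every game that is nondegenerate for both players, including matching pennies (Corollary 2).
- Norman's condition MM* generically marks the limit of what exactly optimal *finite automata* can do (Proposition 1).

The closest arguments come from the study of reputation. Teaching a myopic learner is due to Fudenberg and Levine (1989) and, without equilibrium, to Watson (1993); see also Schipper (2015). Foster and Hart (2018) study forecasts that are leaked to an opponent. Cripps, Schmidt and Thomas (1996) show that a patient opponent's off-path fears limit teaching, and Evans and Thomas (1997) counter such fears with a punishing commitment type. Here the teacher is not committed: she must be optimizing even while she punishes. The number $\Psi_1$, and the idea behind its necessity, come from Fudenberg, Kreps and Maskin (1990). I also use promise keeping as in Abreu, Pearce and Stacchetti (1990), payoff accounts in the spirit of Radner (1981), and enumeration as in Gold (1967).

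Section 2 gives the model, Section 3 the negative result and Section 4 the positive results.

**Informal Motivation** Ignore row X of Figure 1, which leaves Norman's coordination game. Suppose that player 1 always plays H and that player 2 learns this. If he is myopic, he eventually plays T. If he is patient, he may believe that he will be minmaxed unless he plays H on certain dates. He never tests this belief, so he predicts her perfectly, and the dates may be just those on which she least expects H.

| | H | T |
|---|---|---|
| **H** | 0, 0 | 2, 2 |
| **T** | 1, 1 | 0, 0 |
| **X** | −1, −1 | −2, −2 |

Figure 1: a coordination game with a dominated row

Her remedy is to punish each failure to play a stage best response. Nothing that he fears is worse than his minmax payoff, so a real punishment of about that severity outweighs any imagined one. In the two-action game she can rationally carry it out (Proposition 2).

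Now restore row X. His minmax payoff falls to −1, while hers remains 2/3. If the players are equally patient, she cannot rationally hold him below 2/3, although he can fear that she will. At high discount factors, adding a strictly dominated action thus destroys her ability to learn. There is also a second requirement: she must be willing to stay in a situation where he predicts her and best responds. Under exact optimization, this fails in matching pennies.

## 2 The Model

Player 1 (she) and player 2 (he) have finite action sets $\Sigma_1,\Sigma_2$, each with at least two elements. Let $\Sigma=\Sigma_1\times\Sigma_2$. Payoffs are $u_i:\Sigma\to[0,1]$, extended to mixtures; the figures omit this normalization. The game is repeated with perfect monitoring, and player $i$ maximizes the expectation $U_i$ of $(1-\lambda_i)\sum_{t\ge0}\lambda_i^t u_i(a_t,b_t)$, where $\lambda_i\in(0,1)$.

Write $f$ and $g$ for behavior strategies of players 1 and 2, and $\mu_{f,g}$ for the induced measure on paths. For a history $h$, $C(h)$ is its cylinder and $f|_h$ is the continuation strategy. Let $H_f$ be the set of histories in which each of player 1's actions had positive probability under $f$.

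A belief is a prior over the opponent's strategies. By Kuhn's theorem I identify it with a behavior strategy of the opponent, defined at all histories. Her belief is $\beta$ and his is $\gamma$.

**Definition 1 (Norman 2022)** *Player 1* learns to predict the path of play *of $(f,g)$ if:*

*i. every history of positive $\mu_{f,g}$-probability has positive $\mu_{f,\beta}$-probability; and*

*ii. for every $k$, the total variation distance between the conditional distributions of the next $k$ action profiles under $\mu_{f,g}$ and $\mu_{f,\beta}$ tends to zero $\mu_{f,g}$-almost surely.*

*The definition for player 2 uses $\mu_{\gamma,g}$.*

By Blackwell and Dubins (1962), she learns to predict if $\mu_{f,g}\ll\mu_{f,\beta}$. Likewise, he learns to predict if his prior has an atom on $f$.

**Definition 2** *For $\varepsilon\ge0$, the pair $(\beta,f)$ is* ε-optimal *if $f|_h$ is an ε-best response to $\beta|_h$ at every $h\in H_f$. An* optimizing learner *against $f$ is a pair $(\gamma,g)$ such that $g$ is a best response to $\gamma$ and player 2 learns to predict the path of $(f,g)$. The pair $(\beta,f)$ is* robust *if player 1 learns to predict the path against every optimizing learner.*

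An optimizing learner whom she fails to learn is an *evil genius*.

Robustness yields convergence to equilibrium. By Norman's (2022) Theorem 1, if both players learn to predict, and each plays a $\zeta/2$-best response after every history he or she considers possible, then continuation play is almost surely eventually weakly $\zeta$-close to that of a $\zeta$-Nash equilibrium. For a robust ε-optimal pair facing any optimizing learner, this applies to every positive $\zeta\ge2\varepsilon$.

## 3 When Evil Geniuses Exist

Let $\phi_i$ be player $i$'s mixed-action minmax payoff, and let $\mathrm{BR}_2(\alpha)$ be the set of player 2's pure stage best responses to $\alpha\in\Delta(\Sigma_1)$. Recall the payoffs
$$\Phi_1=\max_a\min_b u_1(a,b),\qquad \Phi_1^*=\max_a\min_{b\in \mathrm{BR}_2(a)}u_1(a,b).$$
Nachbar's class MM requires $\Phi_i<\phi_i$ for both players, and Norman's class MM* requires $\Phi_i^*<\phi_i$ for both.

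Put $\underline u_1(\alpha,b)=\min\{u_1(a,b):\alpha(a)>0\}$, and define
$$\Psi_1=\max\{\underline u_1(\alpha,b):\ \alpha\in\Delta(\Sigma_1),\ b\in \mathrm{BR}_2(\alpha)\}.$$
Let $\Omega_1$ be the maximum of $(1-\lambda_1)\sum_t\lambda_1^t u_1(x_t)$ over sequences $x_t\in\Delta(\Sigma)$ satisfying
$$\sum_{t<T}\lambda_2^t\,\big(u_2(x_t)-\phi_2\big)\le0\quad\text{for all }T. \tag{1}$$
The maximum exists by compactness. Constant sequences show that $\Omega_1$ is at least
$$\Omega_1^0=\max\{u_1(x):x\in\Delta(\Sigma),\ u_2(x)\le\phi_2\}.$$
Taking discounted averages shows that $\Omega_1=\Omega_1^0$ when $\lambda_1=\lambda_2$. When she is the more patient player, $\Omega_1$ can be larger, through the intertemporal trade studied by Lehrer and Pauzner (1999).

**Definition 3** *The stage game is* nondegenerate *(for player 2) if, whenever $b\in\mathrm{BR}_2(\alpha)$, there is an $\alpha'$ with support contained in that of $\alpha$ such that $\mathrm{BR}_2(\alpha')=\{b\}$.*

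Almost every game is nondegenerate. It suffices that the numbers
$$\max_{\alpha\in\Delta(S)}\min_{b'\ne b}\,[u_2(\alpha,b)-u_2(\alpha,b')],\qquad \emptyset\neq S\subseteq\Sigma_1,\ b\in\Sigma_2,$$
be nonzero, and each moves one for one with a constant added to column $b$.

In a nondegenerate game, each pure action has a unique best response. The mixed actions with a unique best response are open and dense, because a column that is ever a best response has no duplicate. Also
$$d:=\phi_2-\min u_2>0,$$
since otherwise any action in the support of her minmaxing mixture would leave him indifferent among all his actions.

**Theorem 1** *Let $(\beta,f)$ be ε-optimal. Suppose that either*

*(a) $\varepsilon=0$ and $\Psi_1<\phi_1$; or*

*(b) the game is nondegenerate and $\Omega_1<\phi_1-\varepsilon-\lceil4/d\rceil(1-\lambda_1)$.*

*Then $(\beta,f)$ is not robust. More precisely, there is a $\zeta>0$ with the following property. For every prior $\pi$ with an atom on $f$, and every $\theta\in(0,1)$, there are a prior $\gamma$ containing $\pi$ as a component of positive weight, and a pure best response $g$ to $\gamma$, such that with probability at least $1-\theta$ her forecast gives his action probability at most $1-\zeta$ in a set of periods of positive lower density.*

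The proof is in Appendix A. The evil genius has a grain of truth, and can learn whatever the given prior $\pi$ dominates. He defeats even Nachbar's weaker, density-one notion of learning.

## 4 Learning Every Optimizing Learner

The two obstacles in Theorem 1 are essentially the only ones, and one belief overcomes them both.

**Theorem 2** *Fix $u_1$, $\lambda_1$, a tolerance $\varepsilon\in[0,\phi_1]$, and a countable set $\widehat G$ of pure strategies of player 2. There is an ε-optimal pair $(\beta,f)$, depending only on these data, with the following property.*

*Let $u_2$ make the game nondegenerate, and suppose that $\Psi_1>\phi_1$ or $\varepsilon>0$. Let $\lambda_2$ be such that*
$$\Omega_1\ \ge\ \phi_1-\varepsilon+C\,(1-\lambda_1)\log\frac{2}{1-\lambda_2}, \tag{2}$$
*where $C$ is a constant depending only on the stage game and ε. Then $\mu_{f,g}\ll\mu_{f,\beta}$ for every optimizing learner $(\gamma,g)$ and for every $g\in\widehat G$. In particular, $(\beta,f)$ is robust.*

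*If $u_1,\lambda_1,\varepsilon$ are rational and $\widehat G$ is empty, $f$ can be taken to be computable.*

The proof is in Appendix B. Player 1 tries out one pattern of play after another, and punishes each departure before moving on. She can rationally endure a punishment because it always offers him a path that rewards her, and she believes that he will take it. To enter this path he must first accept small and geometrically growing losses, so the offer is worth almost nothing to him.

In the computable case, the theorem covers every optimizing opponent whose prior gives positive weight to each computable strategy. His own strategy need not be computable.

For nondegenerate games, the two theorems leave undecided the case $\varepsilon=0$, $\Psi_1=\phi_1$, and a window for $\Omega_1$ of width $O\big((1-\lambda_1)\log\frac2{1-\lambda_2}\big)$. In Nachbar's class these exceptions generically disappear.

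**Corollary 1** *For almost every stage game in MM there is a $\bar\lambda<1$ such that, when $\lambda_1=\lambda_2>\bar\lambda$, player 1 has a robust 0-optimal pair if and only if $\min\{\Psi_1,\Omega_1^0\}>\phi_1$. If such a game has a pure equilibrium, at least one player has a robust 0-optimal pair.*

**Proof.** For the first claim, it suffices to show that $\phi_1$ differs from $\Psi_1$ and $\Omega_1^0$ almost everywhere in MM. Fix $u_2$. All three are Lipschitz functions of $u_1$, and two Lipschitz functions have equal gradients almost everywhere on the set where they agree. Both $\Psi_1$ and $\Omega_1^0$ are piecewise linear, with at most two nonzero gradient entries.

By Mills (1956), the derivative of $\phi_1$ in direction $v$ is $\max_\alpha\min_y v(\alpha,y)$, taken over optimal actions of the zero-sum game $u_1$. At a point of differentiability, row and column directions show that these actions are unique, so the gradient is $\alpha\otimes y$. If the entries of $u_1$ are distinct and either action is pure, then $\alpha$ is pure and $\Phi_1=\phi_1$. In MM the gradient therefore has at least four nonzero entries almost everywhere. Fubini's theorem completes the first claim.

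A pure equilibrium gives $\Psi_i\ge\phi_i$ for both players. Take any $x\in\Delta(\Sigma)$ with $u_1(x)=\phi_1$. Either $u_2(x)\le\phi_2$ or $u_2(x)\ge\phi_2$, so
$$\Omega_1^0\ge\phi_1\quad\text{or}\quad\Omega_2^0\ge\phi_2. \tag{3}$$
These inequalities are strict almost everywhere in MM. ■

**Finite automata** A finite automaton has finitely many states, a mixed action in each state, and deterministic transitions driven by action profiles. Those with rational probabilities form a countable set. If $f$ belongs to it, every optimizing opponent whose prior gives positive weight to each member is an optimizing learner. The automata below may depend on $u_2$ and $\lambda_2$.

**Proposition 1** *Let the stage game be nondegenerate.*

*(a) Let $\varepsilon\in[0,\phi_1]$. Suppose that $\Phi_1^*>\phi_1$, or that $\varepsilon>0$ and $u_1$ is rational. There is a constant $C$, depending only on the stage game and ε, such that under (2) some robust ε-optimal pair uses a finite automaton with rational probabilities.*

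*(b) Suppose that $\Phi_1^*<\phi_1$ and that each $u_1(\cdot,b)$ is one-to-one. For all $\lambda_1$ outside a countable set, and all $\lambda_2$, no robust 0-optimal pair uses a finite automaton.*

The proof is in Appendix C. Unbounded complexity can thus be essential. The game of Figure 2 belongs to MM*, since $(\Phi_1^*,\Phi_2^*)=(-4,1)$ and $(\phi_1,\phi_2)=(0,4/3)$. Yet $\Psi_1=1$ and $\Omega_1^0=4$, so Theorem 2 applies with $\varepsilon=0$ at high common discount factors.

| | H | T | S |
|---|---|---|---|
| **H** | 4, −4 | −4, 4 | 1, 2 |
| **T** | −4, 4 | 4, −4 | 2, 1 |

Figure 2: a game in MM* that admits robust learning

With approximate optimization, no nondegenerate game is excluded.

**Corollary 2** *Let the stage game be nondegenerate for both players, and let $\varepsilon\in(0,1]$. For all sufficiently high common discount factors, at least one player has a robust ε-optimal pair that uses a finite automaton with rational probabilities.*

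**Proof.** By (3), assume that $\Omega_1^0\ge\phi_1$. Choose a rational $\tilde u_1$ with values in $[1/2,1]$ and within $\varepsilon/20$ of $(1+u_1)/2$. For these payoffs, $\tilde\Omega_1-\tilde\phi_1\ge-\varepsilon/10$. Proposition 1(a) therefore applies with tolerance $\varepsilon/4$ at high discount factors. The loss measured by $u_1$ is at most $2(\varepsilon/4+\varepsilon/10)<\varepsilon$. ■

**Two-action coordination games** With equal discount factors, Norman's coordination game has $\Omega_1=\phi_1$ and so lies in the undecided window. A direct argument settles it.

**Proposition 2** *In every $2\times2$ game with two strict equilibria, and for all discount factors, player 1 has a robust 0-optimal pair.*

**Proof.** Let $(a,b)$ be a strict equilibrium, and let $y$ be the fully mixed action that makes her indifferent. She plays $a$ until he departs from $b$, minmaxes him for $N$ periods, and starts again. She forecasts $y$ during punishments, and $(1-\xi2^{-t})b+\xi2^{-t}y$ in any other period $t$.

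For small $\xi>0$ she always plays a stage best response to her forecast. Her actions do not affect her forecasts, so the pair is 0-optimal. For large $N$, Lemma 5 in Appendix B shows that an optimizing learner almost surely triggers only finitely many punishments. There are countably many such paths, and each has positive subjective probability. Hence $\mu_{f,g}\ll\mu_{f,\beta}$. ■

## 5 Conclusion

Norman proposed that rational learning should be tested only against optimizing play. That proposal survives a much harder test, in which the opponent's prior is arbitrary apart from his ability to predict. Outside the boundary cases, a patient and exactly rational player can pass it in a nondegenerate game when she can both accept his best responses and afford to punish his other actions. Approximate optimization removes the first requirement but not the second. The belief that achieves this is deliberately constructed, and the results assume two players, perfect monitoring and an exactly optimizing opponent.

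## Appendix

Write $\delta_i=1-\lambda_i$ and $\kappa_i=\delta_i/\lambda_i$. Let $m_i$ be a mixed action with which player $i$ minmaxes the other. Each player can guarantee $\phi_i$ against any belief. Given $f$, put
$$\overline W(h)=\max_g U_2(f|_h,g).$$
I repeatedly use *summation by parts*: $\sum_{t<T}\lambda^ty_t$ is a convex combination of the partial sums $\sum_{t<k}y_t$, $1\le k\le T$.

### A Proof of Theorem 1

The first lemma makes prescribed behavior optimal. Given nonempty sets $D(h)\subseteq\Sigma_2$, call a history in $H_f$ *regular* if his actions along it always lay in these sets.

**Lemma 1** *Suppose that there are $\eta>0$ and a pure strategy $g^0$ with $g^0(h)\in D(h)$ such that, at every regular $h$,*
$$U_2(f|_h,g^0|_h)\ge\delta_2u_2(f(h),b)+\lambda_2\phi_2+\eta\quad\text{for all }b\notin D(h).$$
*Then for any $\pi$ and $\theta$ there are $\gamma$ and $g$, as in Theorem 1, under which all realized histories are regular with probability at least $1-\theta$.*

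**Proof.** Let $f^0$ follow $f$ until he first acts outside $D$, and play $m_1$ thereafter. Let $\gamma$ put weight $1-\xi$ on $f^0$ and $\xi$ on $\pi$, where $0<\xi/(1-\xi)<\theta\eta$. Let $g$ be pure and optimal against $\gamma$ at every history.

The likelihood ratio $M_t$ of her actions under $\pi$ relative to $f$ is a nonnegative $\mu_{f,g}$-supermartingale with $M_0=1$. Thus $\sup_tM_t\le1/\theta$ with probability at least $1-\theta$. On this event, his posterior odds of $\pi$ against $f^0$ are below $\eta$ at each regular history.

At such a history, a strategy beginning outside $D(h)$ loses at least $\eta$ relative to $g^0$ against $f^0$, and gains at most 1 against $\pi$. It is not optimal. Regularity follows by induction. ■

**Proof of Theorem 1, case (a).** There is a $\nu>0$ such that, whenever $b$ is a $\nu$-best response to $\alpha$, some $a$ has $\alpha(a)\ge\nu$ and $u_1(a,b)\le\Psi_1$. Otherwise a convergent subsequence would give $b\in\mathrm{BR}_2(\alpha)$ with $\underline u_1(\alpha,b)>\Psi_1$.

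Let $D(h)$ consist of the $\nu$-best responses to $f(h)$, and let $g^0$ always play a stage best response. Lemma 1 applies with $\eta=\delta_2\nu$.

Choose $K$ and $\zeta>0$ with $\Psi_1+\lambda_1^K+K\zeta<\phi_1$. Let $V(h)=U_1(f|_h,\beta|_h)\ge\phi_1$. Every action $a$ in the support of $f(h)$ is optimal. Hence, if $\beta(h)$ gives $g(h)$ probability above $1-\zeta$,
$$\big|V(h)-\delta_1u_1(a,g(h))-\lambda_1V\big(h(a,g(h))\big)\big|\le\zeta. \tag{4}$$
Consider $K$ consecutive periods in which her realized payoff is at most $\Psi_1$. If (4) held throughout, her initial value would be at most $\Psi_1+\lambda_1^K+K\zeta<\phi_1$. So one of these periods has a forecast error of at least $\zeta$.

Divide time into blocks of length $K$. Given the past, each block has probability at least $\nu^K$ of being such a run or containing an action outside $D$. By the strong law for bounded martingale differences, these blocks almost surely have lower density at least $\nu^K$. On the event in Lemma 1, each contains a forecast error. ■

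**Proof of Theorem 1, case (b).** I first show that
$$\overline W(h)>\phi_2+4\kappa_2\quad\text{for all }h\in H_f. \tag{5}$$
Suppose that (5) fails at $h$. Let $x_t$ be the distribution of the period-$t$ profile under $(f|_h,\beta|_h)$. He can follow $\beta|_h$ for $T$ periods and then guarantee $\phi_2$. Thus each sum in (1) is at most $4/\lambda_2$.

Precede the sequence by $K=\lceil4/d\rceil$ copies of a profile minimizing $u_2$. The new sequence satisfies (1), because
$$-d\sum_{t<K}\lambda_2^t+4\lambda_2^{K-1}\le0.$$
Since $U_1(f|_h,\beta|_h)\ge\phi_1-\varepsilon$, it gives her at least $\phi_1-\varepsilon-K\delta_1$. This contradicts (b), and proves (5).

Now define $g^0$ using a promised payoff $w$, which starts at $\underline w=\phi_2+2\kappa_2$. Let $h'$ denote the next history.

- If $w=\underline w$, he plays an action to which $\beta(h)$ gives probability at most $1/2$. The next promise is $w'=\underline w+\kappa_2$.
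- If $w>\underline w$, he plays an optimal first action against $f|_h$. The next promise is
$$w'=\max\big\{\underline w,\ \overline W(h')-(\overline W(h)-w)/\lambda_2\big\}.$$

By (5), the promise stays in $[\underline w,\overline W(h)]$. In both cases $w\le E[\delta_2u_2+\lambda_2w']$. Iterating gives $U_2(f|_h,g^0|_h)\ge\underline w$. So Lemma 1 applies with $D(h)=\{g^0(h)\}$ and $\eta=\kappa_2$.

After a move of the first kind, $\overline W-w\ge\kappa_2$. This difference is multiplied by $1/\lambda_2$ each period until the promise returns to $\underline w$, and it cannot exceed 1. Moves of the first kind therefore recur at bounded intervals. The conclusion holds with $\zeta=1/2$. ■

### B Proof of Theorem 2

Write $\lambda,\delta,\kappa$ for $\lambda_1,\delta_1,\kappa_1$, and put $\hat\phi=\phi_1-\varepsilon\ge0$.

Say that a belief $q$ *supports* a strategy $p$ if $p|_h$ is an ε-best response to $q|_h$ at every history of positive $\mu_{p,q}$-probability. It does so *at level* $w$ if also
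$$w\le U_1(p,q)\le\max_{p'}U_1(p',q)\le w+\varepsilon.$$
A supporting belief always has level $U_1(p,q)$. Countable mixtures of beliefs supporting $p$ support it at the averaged level, since each posterior is a mixture of the surviving components.

Promises to player 1 are updated by
$$w'=(w-\delta\hat u)/\lambda=w+\kappa(w-\hat u), \tag{6}$$
where $\hat u$ is a payoff credited to her. A deviation followed by $m_2$ forever gives her at most $\phi_1+\delta$. This is at most $w+\varepsilon$ whenever $w\ge\hat\phi+\kappa$.

For a strategy $f$, let $\overline V:H_f\to[0,1]$ be the unique bounded solution of
$$\overline V(h)=\max_b\ \min_{a:\,f(h)(a)>0}\big[\delta u_1(a,b)+\lambda\overline V(h(a,b))\big].$$

**Lemma 2** *Suppose that $\overline V\ge\hat\phi+3\kappa$ on $H_f$. For each $h$ in some subset of $H_f$, let $q_h$ support $f|_h$. Then there is a belief $\beta$ such that $(\beta,f)$ is ε-optimal and, for each such $h$ and some $c_h>0$,*
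$$\mu_{f,\beta}(C(hh'))\ge c_h\,\mu_{f|_h,q_h}(C(h'))\quad\text{for all }h'. \tag{7}$$

**Proof.** *Step 1: for $h\in H_f$, some belief supports $f|_h$ at any given level $w\in[\hat\phi+\kappa,\overline V(h)]$.*

The belief tracks a promise by (6). If she leaves the support of $f$, it plays $m_2$ forever. Otherwise, with $a$ denoting her action, it behaves as follows.

- If $w\ge\hat\phi+2\kappa$, it plays a maximizer $b$ in the definition of $\overline V$, and $\hat u=u_1(a,b)$. Then $w-\kappa\le w'\le\overline V(h(a,b))$.
- If $w<\hat\phi+2\kappa$, it plays $m_2$, and $\hat u=\min\{u_1(a,m_2),w\}$. Then $w\le w'\le\hat\phi+3\kappa$.

The promise thus stays in the required range. Given her action, her expected stage payoff lies in $[\hat u,\hat u+\varepsilon]$. Iterating $w=\delta\hat u+\lambda w'$ shows that $f|_h$ earns at least $w$ and that no strategy earns more than $w+\varepsilon$. The same holds at every later history of positive probability.

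*Step 2: a supporting belief can be extended backwards.*

Let $h=h^-(a,b)\in H_f$, and let $q$ support $f|_h$. Put $w_0=\hat\phi+2\kappa\in(0,1)$. For each $a'$ in the support of $f(h^-)$, put
$$w_{a'}=w_0+\kappa(w_0-u_1(a',b))\in(\hat\phi+\kappa,\hat\phi+3\kappa).$$
Since this interval is open, mixing $q$, with small positive weight, and a suitable belief from Step 1 supports $f|_h$ at level exactly $w_a$.

Define a belief at $h^-$ that first plays $b$. After $a$ it follows this mixture. After any other $a'$ in the support it follows a Step 1 belief of level $w_{a'}$. After any remaining action it plays $m_2$ forever. This belief supports $f|_{h^-}$ at level $w_0$.

Starting from $q_h$ and repeating the construction back to the empty history gives a belief $\beta_h$ that supports $f$ and satisfies (7).

*Step 3.* Where no $q_h$ was prescribed, take one from Step 1. Let $\beta$ mix all the $\beta_h$, $h\in H_f$, with positive weights. It supports $f$, satisfies (7), and gives every history in $H_f$ positive probability. ■

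**Trials** A *trial* is a pair $(p,q)$ such that $q$ supports $p$ and prescribes a pure action at every history of positive $\mu_{p,q}$-probability. I use countably many, of four types. In the first three, $\alpha$ is rational, and $q$ switches to $m_2$ forever if she leaves the support of $p$.

*Type I.* Play a constant profile $(a',b')$ with $u_1(a',b')\ge\hat\phi+\kappa$. The remark after (6) shows that this is a trial.

*Type II.* Take $(\alpha,b)$ and $(a',b')$ with
$$\underline u_1(\alpha,b)\ge\hat\phi+3\kappa,\qquad u_1(a',b')<\hat\phi+\kappa.$$
Start at $w=\hat\phi+2\kappa$, and update by (6) using her realized payoff. Play $(\alpha,b)$ when $w\ge\hat\phi+2\kappa$, and $(a',b')$ otherwise. The promise stays in $[\hat\phi+\kappa,\hat\phi+3\kappa]$. Every continuation within the support therefore pays exactly $w$, and leaving the support pays at most $w+\varepsilon$.

*Type III.* These are used only if $\varepsilon>0$ and $\delta(2R+3)\le\varepsilon/4$, where $R=\lceil2/\varepsilon\rceil$. Fix a rational $v\in[\phi_1-\varepsilon/2,\phi_1-\varepsilon/3]$, and take
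$$u_1(\alpha,b)\ge v>u_1(a',b').$$
An account $s$ starts at 0 and moves to $s'=\max\{0,s+x\}$, where $x$ is her realized payoff minus $v$. Play $(\alpha,b)$ when $s<R$, and $(a',b')$ otherwise. Then $s\in[0,R+1]$.

To verify support, start from any account value. While she stays within the support, the partial sums of $x$ are at most $R+1$. By summation by parts, no strategy earns more than $\phi_1+\delta(R+2)$.

Under $p$, the conditional mean of $x$ is nonnegative when $s<R$ and negative otherwise. Therefore
$$E\Big[x-\frac{s'^2-s^2}{2R}\,\Big|\,s\Big]\ \ge\ \Big(1-\frac sR\Big)E[x\mid s]-\frac1{2R}\ \ge\ -\frac1{2R}.$$
Telescoping and summation by parts show that $p$ earns at least $v-1/(2R)-\delta(R+1)$. The two bounds differ by at most ε.

*Type IV.* For $g\in\widehat G$, the trial beginning at history $h$ has $q=g|_h$, and $p$ is a best response to it.

**Ladders** A *ladder* is a finite sequence $(\alpha_j,b_j)_{j<L}$, with each $\alpha_j$ rational, such that
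$$\delta\sum_{j<L}\lambda^j\,\underline u_1(\alpha_j,b_j)\ge\hat\phi+5\kappa. \tag{8}$$
In an *attempt* at the ladder she plays $\alpha_0,\alpha_1,\dots$ in order. The attempt ends after the first step $j$ at which he does not play $b_j$, or after the last step.

**The strategy** List all triples consisting of one of these trials, a ladder and an integer $N\ge1$, so that each occurs infinitely often. The strategy $f$ works through the list in rounds. In each round she follows the trial's $p$ until he first departs from its $q$. She then makes $N$ attempts at the ladder, and proceeds to the next round.

The list does not depend on $u_2$ or $\lambda_2$. If it is empty, take any constant forecast and a constant pure best response; the hypotheses of the theorem will exclude this case. With rational data and no Type IV trials, all the defining inequalities are decidable and $f$ is computable.

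**Lemma 3** *There is a belief $\beta$ such that $(\beta,f)$ is ε-optimal, and $\mu_{f,g}\ll\mu_{f,\beta}$ for every $g$ under which some trial almost surely lasts forever.*

**Proof.** From any history in $H_f$, he can reach the start of an attempt within two periods, whatever her realized actions. He can then complete it. By (8),
$$\overline V\ge\lambda^2(\hat\phi+5\kappa)\ge\hat\phi+3\kappa.$$
If a trial $(p,q)$ begins at $h$, then $q$ supports $f|_h$, because $f|_h$ and $p$ generate the same play against $q$. Apply Lemma 2 with $q_h=q$.

Let $E_h$ be the event that $h$ occurs and this trial lasts forever. For $h'$ on the path of $(p,q)$, purity of $q$ gives
$$\mu_{f,g}(C(hh'))\le\mu_{p,q}(C(h'))\le c_h^{-1}\mu_{f,\beta}(C(hh')).$$
Hence the restriction of $\mu_{f,g}$ to $E_h$ is at most $c_h^{-1}\mu_{f,\beta}$. The countably many events $E_h$ have total probability one. ■

The next lemma supplies an arbitrarily severe punishment at only logarithmic cost to her.

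**Lemma 4** *Let $d>0$, $n=|\Sigma|$ and $\tau\in(0,1)$. Suppose that*
$$\Omega_1\ge\hat\phi+5\kappa+\delta\Big(\frac{\log(1/\tau)}{\log(1+d)}+\frac nd+n+3\Big). \tag{9}$$
*Then there are a ladder and an $N$ such that $\overline W\le\phi_2+3\tau$ at the start of $N$ attempts, whatever follows them.*

**Proof.** Let $(x_t)$ attain $\Omega_1$. First round it to pure profiles $z_t$. Put $e_t=\sum_{s<t}(x_s-\mathbf 1_{z_s})\in\mathbb R^\Sigma$, and let $z_t$ be a largest coordinate of $e_t+x_t$. That coordinate is positive, so by induction all coordinates of $e_t$ exceed $-1$. They sum to zero, so $|e_t\cdot u_i|\le n$. Summation by parts gives
$$\Big|\sum_{t<T}\lambda_i^t\big(u_i(z_t)-u_i(x_t)\big)\Big|\le n\quad\text{for all }T\text{ and }i. \tag{10}$$

Let $(a^-,b^-)$ minimize $u_2$. Define
$$r_0=\tau,\qquad \tau_j=\min\{1,r_j\},\qquad r_{j+1}=r_j+d\tau_j.$$
Let $J$ be the first index with $r_J\ge n+1$. Then
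$$J\le\frac{\log(1/\tau)}{\log(1+d)}+\frac nd+2.$$
For $j<J$, set $\alpha_j=(1-\tau_j)m_1+\tau_ja^-$ and $b_j=b^-$. Follow these steps by $z_0,\dots,z_{T-1}$, where $\lambda^T\le\delta$. By (10), the left side of (8) is at least $\Omega_1-(J+n+1)\delta$. So (9) implies (8).

Replace each of his stage payoffs by its expectation over her current action. This leaves his expected payoff unchanged. An attempt ending at step $j$ then gives him a discounted excess over $\phi_2$ of at most
$$G_j=\sum_{i<j}\lambda_2^i\big(u_2(\alpha_i,b_i)-\phi_2\big)+\lambda_2^j\big(\max_bu_2(\alpha_j,b)-\phi_2\big).$$
For $i<J$, playing $b^-$ yields an excess of at most $-d\tau_i$, and any action yields at most $\tau_i$. Thus, for $j<J$,
$$G_j\le\lambda_2^j\Big(r_j-d\sum_{i<j}\tau_i\Big)\le\tau.$$
For $j\ge J$, (1) and (10) give
$$G_j\le\lambda_2^J\big(n+1-(r_J-\tau)\big)\le\tau.$$

Now replace each $\alpha_j$ by a nearby rational action with the same support. This preserves (8) and can be done so that every $G_j\le2\tau$.

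Attempts start on distinct dates, so their total normalized excess is at most $2\tau$. Since $N$ attempts last at least $N$ periods, later play adds at most $\lambda_2^N$. Choose $N$ with $\lambda_2^N\le\tau$. ■

The last lemma applies to any strategy $f$. It shows that such a punishment disciplines every optimizing learner.

**Lemma 5** *Let $f$ take finitely many values on a set $P\subseteq H_f$. Suppose that there are $\eta>0$ and actions $b(h)$, $h\in P$, such that*
$$u_2(f(h),b(h))\ge u_2(f(h),b')+\eta,\qquad \overline W(h(a,b'))\le\phi_2+\delta_2\eta/2$$
*whenever $h\in P$, $b'\ne b(h)$ and $f(h)(a)>0$. Then an optimizing learner almost surely departs from $b(h)$ at only finitely many realized histories $h\in P$.*

**Proof.** Put $W(h)=\max_{g'}U_2(\gamma|_h,g')\ge\phi_2$. By Definition 1(i), $g|_h$ attains this maximum at every history of positive $\mu_{f,g}$-probability.

Let $\zeta=\delta_2\eta/8$. Call $h$ *erroneous* if $\gamma(h)$ and $f(h)$ differ by more than $\zeta$ in total variation, or if $W(h)>U_2(f|_h,g|_h)+\zeta$. Since he learns to predict, almost every path contains only finitely many erroneous histories.

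Let $h\in P$ have positive probability and not be erroneous. Suppose that he plays $b'\ne b(h)$ there with positive probability. Optimality gives
$$\sum_a\gamma(h)(a)\big[\delta_2u_2(a,b')+\lambda_2W(h(a,b'))\big]\ge\delta_2u_2(\gamma(h),b(h))+\lambda_2\phi_2.$$
Replacing $\gamma(h)$ by $f(h)$ changes each side by at most $\zeta$. Hence some $a$ in the support of $f(h)$ satisfies
$$W(h(a,b'))\ge\phi_2+\delta_2\eta-2\zeta>\overline W(h(a,b'))+\zeta.$$
So $h(a,b')$ is erroneous.

Let $\rho$ be the least positive action probability that $f$ uses on $P$. At such a history $h$, the conditional probability that the next history is erroneous is at least $\rho$ times that of a departure.

Lévy's extension of the Borel–Cantelli lemma says that, almost surely, adapted events occur infinitely often exactly when their conditional probabilities have infinite sum. Apply it first to erroneous histories, and then to departures at non-erroneous histories. ■

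**Proof of Theorem 2.** Take $f$ as constructed above and $\beta$ from Lemma 3.

Using only the stage game and ε, choose a rational $\alpha$ with a unique best response $b$, as follows. If $\varepsilon=0$, use $\Psi_1>\phi_1$ and nondegeneracy to obtain $\underline u_1(\alpha,b)>\phi_1$. If $\varepsilon>0$, take $\alpha$ near a maxmin action, so that $u_1(\alpha,b)\ge\phi_1-\varepsilon/3$. Let $a'$ be any pure action, with unique best response $b'$. Let $\eta\in(0,1]$ be the smaller of the two margins by which $b$ and $b'$ are best responses.

Since $\Omega_1-\hat\phi\le1$, (2) forces $\delta\le1/(C\log2)$. If $u_1(a',b')\ge\hat\phi+\kappa$, these choices define a trial of Type I. Otherwise, for large $C$, they define one of Type II when $\varepsilon=0$ and of Type III when $\varepsilon>0$. In this trial his prescribed action is always a best response by margin at least $\eta$.

Put $\tau=\delta_2\eta/6$. For $C$ large enough, again depending only on the stage game and ε, (2) implies (9). Lemma 4 supplies a ladder and an $N$. Together with the trial just chosen, they form a triple that occurs infinitely often in the list.

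Let $P$ consist of the histories in the trial phases of these rounds. By Lemma 5, an optimizing learner almost surely ends only finitely many of those phases. Every punishment is finite, so some trial almost surely lasts forever.

Against $g\in\widehat G$, the Type IV trial for $g$ lasts forever unless an earlier trial does. In both cases Lemma 3 gives the result. ■

### C Proof of Proposition 1

*(a)* Repeat the proof of Theorem 2 with a list consisting only of the successful triple. If $\Phi_1^*>\phi_1$, choose $a'$ to attain $\Phi_1^*$; for large $C$ the trial is of Type I. If $\varepsilon>0$ and $u_1$ is rational, it is of Type I or III, and the account takes finitely many values. In either case $f$ is a finite automaton with rational probabilities.

*(b)* Exclude each $\lambda_1$ at which two distinct, eventually periodic sequences of values of $u_1$ have equal discounted sums. There are countably many such pairs, and each difference is a nonzero power series. So the excluded set is countable.

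Suppose that $(\beta,f)$ is robust and 0-optimal, with $f$ a finite automaton. Let $g$ play a fixed stage best response in each state of $f$. Let $\gamma$ follow $f$ until he departs from $g$, and play $m_1$ thereafter. Then $g$ is a best response to $\gamma$, and his predictions on the path are exact. Thus $(\gamma,g)$ is an optimizing learner.

Under $(f,g)$ the state is a finite Markov chain. Fix a recurrent class reached with positive probability, and a state $s$ in it. Every $K$-period continuation from $s$ that is possible under $(f,g)$ has probability bounded away from zero. Since she learns to predict, for any $K$ and $\zeta>0$ there is a visit to $s$ at which (4) holds along all these continuations.

Every possible infinite continuation from $s$ therefore pays within $\lambda_1^K+K\zeta$ of one number, which is at least $\phi_1$. This bound can be made arbitrarily small. So all these continuations have the same payoff, and it is at least $\phi_1$.

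If $f$ mixed at $s$, take two different first actions, and follow each by a fixed supported action in every state. This gives two distinct, eventually periodic payoff sequences with equal discounted sums, which has been excluded. Hence $f$ is pure throughout the recurrent class. Best responses to pure actions are unique, so her payoff there is at most $\Phi_1^*<\phi_1$, a contradiction. ■
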